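\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ind{{\mathbb I}}
\def\cF{{\mathcal F}}
\def\eps{\varepsilon}
\def\vp{\varphi}
\def\bc{\bar c}
\def\de{{\rm d}}
\def\FDP{{\rm FDP}}
\def\Li{{\rm Li}_2}
\def\logit{{\rm logit}\,}
\newcommand{\LOPE}{\textsc{Lope}}
\newcommand{\LOND}{\textsc{Lond}}
\newcommand{\LORD}{\textsc{Lord}}

\title{On Online Control of False Discovery Rate\\ from the Published Record}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online control of the false discovery rate (FDR) was proposed by Javanmard and
Montanari as a way to limit false findings in a decentralized research community.
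Their rules need a count of the tests that failed, and later rules need to see at
least a fixed fraction of those tests. In a real literature most failed tests are
never reported.

We study rules that see only what has been published, so that even the number $n$
of tests is unknown, and we determine how many negative results must be published.
Let $\rho_*$ be the oracle discovery rate in the mixture model. It exceeds the rate
of the offline Benjamini--Hochberg procedure. For every rate $0<\rho<\rho_*$, order
$\log n$ negative results are necessary and sufficient if FDR is to be controlled
for independent $p$-values. If hypotheses may be chosen in response to the
literature, the answer is of order $\log n\,\log\log n$. In this case we find the
exact constant on an explicit range of rates that extends up to $\rho_*$. It is the
reciprocal of the Legendre transform of the dilogarithm.

The constant is approached by a procedure that we call \LOPE. It needs no knowledge
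of the alternative, and it bounds the false discovery proportion at all times
simultaneously. The matching lower bound holds for every rule. It is proved by
hiding bursts of false discoveries in a stream whose published record has exactly
the law that it has in the mixture model.
\end{abstract}

\section{Introduction}

A scientific literature is a long sequence of hypothesis tests, run by people who do
not coordinate. The Benjamini--Hochberg (BH) procedure \cite{BH} cannot be applied to
it, since nobody holds all the $p$-values. Javanmard and Montanari \cite{JM15},
building on Foster and Stine \cite{FS}, therefore asked for a rule that each
investigator can apply alone, knowing as little as possible about earlier tests.
Their rules \LOND{} and \LORD{} need only the earlier decisions.

Consider, however, many laboratories that test candidate genes for association with a
disease. A laboratory that finds an association publishes it. One that finds nothing
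usually moves on, and the others never learn that the test took place. This is the
file drawer problem \cite{Rosenthal}. Neither rule can then be run: \LOND{} needs the
number of earlier tests, and \LORD{} needs the number since the last discovery.

The difficulty is intrinsic. If only discoveries are visible, all tests before the
first discovery use the same level. If that level is zero, nothing is ever found. If
it is positive and all hypotheses are null, the FDR tends to one. So some failures
have to be reported, and we are led to the following question.

\begin{quote}
\emph{Each investigator sees her own $p$-value and the published record. An
unpublished test leaves no trace. How many negative results must be published in
order to control FDR and retain power?}
\end{quote}

We show that very few are needed, and we find how few. Our contributions are the
following.

\begin{description}
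\item[Control from the published record.] We introduce \LOPE. An investigator who
tests at level $a$ reports a failure only if $p>1-a/c$, where the number $c$ is
computed from the record. With high probability the false discovery proportion stays
below a given bound at all times, even if hypotheses are chosen adaptively
(Theorem~\ref{thm:valid}). In the mixture model \LOPE{} gets arbitrarily close to the
oracle discovery rate while publishing $O(\log n\log\log n)$ negative results in $n$
tests (Theorem~\ref{thm:rate}).

\item[The exact requirement.] No rule with a linear number of discoveries can improve
on this order. On a range of discovery rates reaching up to the oracle rate, no rule
can improve on the leading constant either (Theorem~\ref{thm:main}).

\item[The cost of adaptivity.] If FDR control is required only for independent
$p$-values, the optimal order is $\log n$ (Theorem~\ref{thm:indep}).
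\end{description}

The rest of this section fixes the model and reviews earlier work.
Section~\ref{sec:main} states the main results, Section~\ref{sec:comp} relates \LOPE{}
to alpha-investing, and Section~\ref{sec:disc} discusses interpretation and scope.
Section~\ref{sec:rate} gives the discovery rate of \LOPE. Proofs are in
Section~\ref{sec:proofs} and in the Appendix.

\subsection{Record rules and error criteria}

Hypotheses $H_1,H_2,\dots$ are tested in turn, with $p$-values $p_1,p_2,\dots$. The
\emph{record} is the ordered list of \emph{posts} made so far. A \emph{record rule} is
a measurable map that assigns to each record a level $a\in[0,1)$ and a function
$u:(a,1]\to[0,1]$. An investigator with $p$-value $p$ acts as follows.
\begin{itemize}
\item If $p\le a$, she rejects her hypothesis and posts the symbol ``discovery''.
\item If $p>a$, she tosses an independent coin. With probability $u(p)$ she posts a
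\emph{negative result}, which includes $p$. Otherwise the record is unchanged.
\end{itemize}
We write $\alpha_i$ for the level used for $H_i$. Among the first $n$ tests, let
$D(n)$ count the discoveries, $V(n)$ the false discoveries, and $M(n)$ the posted
negative results. Put $\FDP(n)=V(n)/(D(n)\vee1)$. We consider two classes of streams.
In both, the distributions of non-null $p$-values are arbitrary.
\begin{itemize}
\item \emph{Independent streams.} The set of nulls is fixed, the $p$-values are
independent, and null $p$-values are uniform.
\item \emph{Adaptive streams.} There is a filtration $(\cF_i)$ such that $\cF_i$
contains the first $i$ $p$-values and coin tosses. The event that $H_i$ is null
belongs to $\cF_{i-1}$, and on this event $p_i$ is uniform given $\cF_{i-1}$. Thus
hypotheses may be chosen in the light of the past, and are tested on fresh data.
\end{itemize}
Fix $\alpha\in(0,1)$. A rule is \emph{valid} for a class if $\E\,\FDP(n)\le\alpha$
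for every $n$ and every stream in the class.

As in \cite{JM15}, performance is measured in the \emph{mixture model}. Each
hypothesis is independently non-null with probability $\eps$, and the $p$-values are
i.i.d.\ with distribution function $G(x)=(1-\eps)x+\eps F(x)$. We assume throughout
that $G$ is continuous and strictly concave on $[0,1]$, that $G(0)=0$, that $G$ has a
continuous derivative $g$ on $(0,1]$, and that
\begin{equation}\label{eq:G}
\pi_0\equiv g(1)>\alpha,\qquad \liminf_{x\to0}\frac{G(x)}{x\log(1/x)}>0 .
\end{equation}
Gaussian and power-law alternatives are covered; see Section~\ref{sec:rate}. The
largest proportion of nulls that is compatible with $G$ is $\pi_0$. With that
proportion, testing at a fixed level $a$ gives the limiting false discovery proportion
\[
\psi(a)\equiv\pi_0\,a/G(a),
\]
which increases strictly from $\psi(0)\equiv0$ to $\psi(1)=\pi_0$. For a discovery rate
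$\rho$ put $\vp_\rho=\psi(G^{-1}(\rho))$. The \emph{oracle rate} $\rho_*$ is defined by
$\vp_{\rho_*}=\alpha$. No valid choice of online levels exceeds it, even if everything
is published (Remark~\ref{rem:oracle}). The limiting rate of offline BH solves
$\vp_\rho=\pi_0\alpha$ \cite{GW}, so it is smaller than $\rho_*$.

\subsection{Further related work}

\noindent\emph{Online testing.} The rules of \cite{JM15} were extended in \cite{JM18}
and made adaptive to the proportion of nulls in \cite{SAFFRON}. Asynchronous tests are
treated in \cite{ZRJ}, and recent work on dependence includes \cite{FXR,XFR}. These
papers assume that every test is known to the procedure. Bounds on the FDP that hold at
all times were obtained from exponential supermartingales in \cite{KR} and used in
\cite{XR}. We use that method, together with a union bound over geometric epochs as in
\cite{Howard}. The work closest to ours is SAFFRON \cite{SAFFRON}, which we discuss in
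Section~\ref{sec:comp}.

\medskip\noindent\emph{Publication bias.} The papers \cite{JL,HF,CYH} estimate or bound
the false discovery rate of an existing literature from its published $p$-values.
Nissen et al.\ \cite{Nissen} model repeated tests of a single claim, and find that
false claims often become accepted unless a sufficient fraction of negative results is
published. We instead design the publication rule along with the tests.

\medskip\noindent\emph{Communication and sampling.} FDR control under communication
constraints is studied for a fixed family of hypotheses in \cite{SQL,QuTE}. The idea
of counting events by recording them with decreasing probability is due to Morris
\cite{Morris}. Ben-Eliezer and Yogev \cite{BY} show that sampling a stream is harder
against an adaptive adversary, and a term $\log\log n$ appears in their upper bound for
accuracy at all times. Our argument for independent streams is similar in spirit to
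sketch switching \cite{BJWY}. We know of no earlier bounds, upper or lower, on the
minimal number of negative results needed for online FDR control.

\subsection{Notations}

Logarithms are natural, and $\logit a=\log(a/(1-a))$. For $0<x<1$ and $z>1$ let
\[
\Li(x)=\sum_{k\ge1}\frac{x^k}{k^2},\qquad h(x)=\Li'(x)=\frac{-\log(1-x)}{x},\qquad
I(z)=\max_{0<\mu<1}\{\mu z-\Li(\mu)\}.
\]
The function $h$ increases from $1$ to $\infty$, and the maximum is attained where
$h(\mu)=z$. We have $I(z)>0$, and $I(z)\sim(z-1)^2$ as $z\downarrow1$.

We use two standard facts \cite{Williams}. A nonnegative supermartingale started at $1$
ever reaches $x$ with probability at most $1/x$ (Ville's inequality). A square
integrable martingale $W$ with predictable variation $\langle W\rangle$ satisfies
$W_t=O(1)+o(\langle W\rangle_t)$ almost surely (the martingale strong law).

\section{Main results}\label{sec:main}

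\subsection{\LOPE{} algorithm}

The name stands for Levels based On Published Evidence. A test with \emph{level} $a$
and \emph{price} $c$ posts a discovery if $p\le a$, posts a negative result if
$p>1-a/c$, and otherwise posts nothing. We will always have $a+a/c\le1$. A null is then
$c$ times as likely to give a discovery as a posted negative result. So each negative
result stands for about $c$ false discoveries.

The parameters are a target $\vp\in(0,1)$, a reporting intensity $\kappa>0$, and
tolerances $\eta\in(0,1/2]$ and $\delta\in(0,1)$. Put
\begin{equation}\label{eq:par}
J=\Big(\frac{2}{\eta\delta}\Big)^{1/\eta}\vee e^{2/(\kappa\eta^2)},\qquad
\ell_j=(1+\eta)\log(J+j),\qquad s_j=\frac{\kappa\ell_1}{\vp}e^{\eta j},\qquad
\bc_j=\frac{\vp s_j}{\kappa\eta\ell_j}.
\end{equation}
The tests are divided into consecutive \emph{blocks}. Block $0$ ends when it contains
$\lceil s_0/(1-e^{-\eta})\rceil$ discoveries. Block $j\ge1$ ends when it contains
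$\lceil s_j\rceil$ discoveries. There are two modes.

\medskip\noindent\emph{Cautious mode.} Suppose that $k-1$ negative results have been
posted in cautious mode so far, in all blocks together. Use the price
$c=\delta/(2k(k+1))$ and the level $2^{-k}c$. All of block $0$ is run in this mode.

\medskip\noindent\emph{Regular mode.} Block $j\ge1$ has a working level $A_j\in(0,1)$
and goes through phases $m=0,1,\dots$ until it ends. Phase $m$ uses the level $A_j$ and
the price $c=4^{-m}\bc_j$. Let $k$ and $x$ be the numbers of negative results and of
discoveries posted so far in the phase. The next phase starts as soon as
\begin{equation}\label{eq:phase}
kc>(1+\eta)\vp x+2^{-m}\eta\vp s_j .
\end{equation}
If a phase is due to start with $c<j/(1-A_j)$, the rest of the block is run in cautious
mode instead.

\medskip\noindent\emph{Working level.} Let $A_1=\vp$ and
$\logit A_{j+1}=\logit A_j+\zeta_j/j$. Here $\zeta_j=1$ if all of block $j$ was run in
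regular phase $0$ and it contains at most $\kappa\eta\ell_j$ negative results.
Otherwise $\zeta_j=-1$.

\medskip
This is a record rule. It uses only the types of the posts, in their order.

\begin{thm}\label{thm:valid}
For every adaptive stream and every $\mu\in(0,1)$, \LOPE{} satisfies
\[
\prob\Big(\sup_{n\ge1}\FDP(n)>\gamma\Big)\le\delta,\qquad
\gamma\equiv e^{8\eta}\,\frac{\vp}{\mu}
\Big\{\frac1\kappa+\Li(\mu)-\eta\log(1-\mu)\Big\}.
\]
\end{thm}

If $\vp<\alpha$ and $\kappa>1/I(\alpha/\vp)$, some $\mu$ satisfies
$(\vp/\mu)\{1/\kappa+\Li(\mu)\}<\alpha$. Then $\gamma+\delta\le\alpha$ for small $\eta$
and $\delta$, which gives the following.

\begin{coro}\label{cor:valid}
Let $\vp<\alpha$ and $\kappa>1/I(\alpha/\vp)$. For all small enough $\eta$ and
$\delta$, depending only on $(\alpha,\vp,\kappa)$, \LOPE{} satisfies
$\E\sup_n\FDP(n)\le\alpha$ on every adaptive stream.
\end{coro}

\subsection{The minimal number of negative results}

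We say that a rule \emph{achieves} $(\rho,\kappa)$ if, almost surely in the mixture
model,
\[
\liminf_{n\to\infty}\frac{D(n)}n\ge\rho,\qquad
\limsup_{n\to\infty}\frac{M(n)}{\log n\,\log\log n}\le\kappa .
\]
Let $\kappa_*(\rho)$ be the infimum of all $\kappa$ such that $(\rho,\kappa)$ is
achieved by a record rule that is valid for adaptive streams. The rule may be tailored
to $G$.

\begin{thm}\label{thm:main}
Let $0<\rho<\rho_*$, and let $\mu_\rho$ solve $h(\mu_\rho)=\alpha/\vp_\rho$. Then
$0<\kappa_*(\rho)\le1/I(\alpha/\vp_\rho)$. If moreover
\begin{equation}\label{eq:range}
(1-\mu_\rho)\,g(G^{-1}(\rho))>\pi_0,
\end{equation}
then
\begin{equation}\label{eq:exact}
\kappa_*(\rho)=\frac1{I(\alpha/\vp_\rho)}=\frac{1}{-\log(1-\mu_\rho)-\Li(\mu_\rho)} .
\end{equation}
\end{thm}

As $\rho\uparrow\rho_*$ we have $\mu_\rho\to0$, while $g(G^{-1}(\rho_*))>\pi_0$ by
strict concavity. So \eqref{eq:range} always holds on an interval $(\rho_0,\rho_*)$.
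Since $\kappa_*$ is nondecreasing, we obtain:

\begin{coro}
As $\rho\uparrow\rho_*$, $\kappa_*(\rho)\sim(\alpha/\vp_\rho-1)^{-2}$. In particular
$\kappa_*(\rho_*)=\infty$.
\end{coro}

\subsection{Independent $p$-values}

\begin{thm}\label{thm:indep}
Let $0<\rho<\rho_*$.
\begin{enumerate}
\item[(a)] There is a record rule with $\E\sup_n\FDP(n)\le\alpha$ on every independent
stream such that, almost surely in the mixture model, $D(n)/n\to\rho$ and
$M(n)=O(\log n)$.
\item[(b)] There is $\kappa_0=\kappa_0(G,\alpha,\rho)>0$ with the following property.
If a record rule is valid for independent streams and has $\liminf D(n)/n\ge\rho$
almost surely in the mixture model, then $\limsup M(n)/\log n>\kappa_0$ with positive
probability in that model.
\end{enumerate}
\end{thm}

The rule in (a) is a variant of \LOPE{} with its working level fixed at $G^{-1}(\rho)$.
The constant in $O(\log n)$ is random.

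\section{Comparison with alpha-investing}\label{sec:comp}

Alpha-investing \cite{FS} and the rules of \cite{JM15,JM18} update their state after
every test. Viewed as record rules, they publish all $n-D(n)$ negative results.

SAFFRON \cite{SAFFRON}, which builds on Storey's estimator \cite{Storey}, charges
$\alpha_i/(1-\lambda_i)$ when $p_i>\lambda_i$ and nothing otherwise. Our price is this
charge, with $\lambda_i=1-\alpha_i/c$. For constant $\lambda$, the levels of SAFFRON
depend only on the order of the discoveries and of the $p$-values above $\lambda$. So it
is already a record rule, with $M(n)\sim(1-G(\lambda))n$. The framework of
\cite{SAFFRON} also allows varying $\lambda_i$. It gives FDR control for monotone rules
under independence, and control of the ratio of expectations (mFDR) for adaptive
streams.

To reach a logarithmic count, prices must grow almost in proportion to $D(n)$. The total
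charge is then a very noisy estimate of $V(n)$. Theorem~\ref{thm:main} determines how
much of this noise can be tolerated.

\section{Discussion}\label{sec:disc}

\subsection{Origin of the two logarithms}

The following picture guides the proofs. A field can run out of true effects at any
time, and the rule must notice before the number of discoveries has grown by a large
factor. This takes at least a constant number of negative results per doubling of
$D(n)$, and there are of order $\log n$ doublings. With $m$ negative results per
doubling, a burst of false discoveries goes unnoticed with probability
$e^{-\Theta(m)}$. An adaptive stream can try again at every doubling and conceal its
failed attempts. This forces $m$ to be of order $\log\log n$. The hardest burst to
detect multiplies the share of false discoveries by $1/(1-\mu x)$ at relative time
$x\in(0,1]$. Integrating its cost gives the dilogarithm.

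\subsection{Scope of the results}

The proof of Theorem~\ref{thm:valid} constrains only the prices. An investigator may
therefore use any level $a$ that she fixes before seeing her data, provided that
$a+a/c\le1$ and that she reports when $p>1-a/c$. She need not disclose $a$. The proof
also covers conditionally super-uniform null $p$-values. It does assume that the
reporting rule is obeyed.

The constants in \eqref{eq:par} are chosen to reach the asymptotic optimum with a short
proof. They make block $0$ long, and we have not tuned them for moderate $n$. When
\eqref{eq:range} fails, and for independent streams, we determine the order of $M(n)$
but not the optimal constant.

\section{Total discovery rate}\label{sec:rate}

\LOPE{} learns its level from the same few negative results that it uses to control
errors.

\begin{thm}\label{thm:rate}
Let $\vp<\pi_0$. In the mixture model, \LOPE{} satisfies almost surely
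\[
\lim_{n\to\infty}\frac{D(n)}n=G(\psi^{-1}(\vp)),\qquad
\limsup_{n\to\infty}\frac{M(n)}{\log n\,\log\log n}\le e^{5\eta}\kappa .
\]
\end{thm}

The limit tends to $\rho_*$ as $\vp\uparrow\alpha$, and it exceeds the rate of offline
BH once $\vp>\pi_0\alpha$.

\begin{remark}\label{rem:oracle}\rm
Generate the mixture with null proportion $\pi_0$, and let the levels $\alpha_i$ be any
functions of the past. By the martingale strong law,
$D(n)=\sum_{i\le n}G(\alpha_i)+o(n)$ and $V(n)=\pi_0\sum_{i\le n}\alpha_i+o(n)$. By
Jensen's inequality, $\liminf D(n)/n\ge\rho$ then implies
$\liminf\FDP(n)\ge\vp_\rho$. By Fatou's lemma, validity requires $\rho\le\rho_*$.
\end{remark}

In both examples below we take $1-\eps>\alpha$.

\medskip\noindent{\bf Example 1.} Let $F(x)=x^\nu$ with $0<\nu<1$. Then \eqref{eq:G}
holds and $ag(a)\ge\nu G(a)$. Hence \eqref{eq:range} holds whenever
$\vp_\rho<\nu(1-\mu_\rho)$. For $\nu=1/2$ and $\alpha=0.05$ this covers all
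$\vp_\rho\in[0.025,0.05)$. At $\vp_\rho=0.025$ we get $\mu_\rho\approx0.797$ and
$\kappa_*\approx1.9$.

\medskip\noindent{\bf Example 2 (Gaussian means).} For two-sided tests of a normal mean
with alternative $\vartheta\ne0$, the density of $F$ is
$e^{-\vartheta^2/2}\cosh(\vartheta\,\Phi^{-1}(1-x/2))$, where $\Phi$ is the normal
distribution function. This density is strictly decreasing, and as $x\to0$ it grows
faster than any power of $\log(1/x)$. Since $G(x)\ge xg(x)$, our assumptions hold.

\section{Proof of theorems and lemmas}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}

The choice of $J$ gives $J\ge4/\eta^2$ and $\kappa\eta^2\ell_j\ge2$. Therefore
$\log(\ell_j/\ell_i)\le(j-i)/J\le\eta^2(j-i)$ for $1\le i\le j$, and
\begin{equation}\label{eq:facts}
\frac{\bc_i}{\bc_j}\le e^{-\eta(1-\eta)(j-i)},\qquad
\frac1\eta\le\bc_j\le\frac{\eta\vp s_j}2,\qquad
\sum_{j\ge1}e^{-\ell_j}\le\frac{J^{-\eta}}\eta\le\frac\delta2 .
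\end{equation}
Summing the block sizes shows that, throughout block $j\ge1$,
\begin{equation}\label{eq:D}
D(n)\ge s_j/(e^\eta-1)\ge e^{-\eta}s_j/\eta .
\end{equation}

\begin{lemma}\label{lem:budget}
(a) With probability at least $1-\delta/2$, no false discovery is ever made in cautious
mode. (b) The prices of the regular negative results in block $j$ add up to at most
$(1+4\eta)\vp s_j$. In particular, phase $m$ contains at most
$(1+4\eta)\kappa\eta\ell_j4^m$ of them.
\end{lemma}

\begin{proof}
(a) Let $c_i$ be the price of test $i$. Given $\cF_{i-1}$, a null is rejected with at
most $c_i$ times the probability that it is posted as a negative result. So the expected
number of cautious false discoveries is at most the expected total price of the cautious
negative results. This is at most $\sum_k\delta/(2k(k+1))=\delta/2$.

(b) Let $x_m$ be the number of discoveries in phase $m$ before its last negative result.
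Just before that result, \eqref{eq:phase} fails. So the total price in phase $m$ is at
most $(1+\eta)\vp x_m+2^{-m}\eta\vp s_j+4^{-m}\bc_j$. Sum over $m$, and use
$\sum_mx_m\le\lceil s_j\rceil-1\le s_j$ and \eqref{eq:facts}.
\end{proof}

Fix $j\ge1$ and put $\theta=\mu/\bc_j\le\eta$. Consider the regular tests in blocks
$1,\dots,j$. Whether test $i$ is one of them is determined by $\cF_{i-1}$, and if so
$\theta c_i\le\mu$. Among these tests, up to time $n$, let $V'(n)$ be the number of
false discoveries and $\mathcal N(n)$ the set of negative results. Then
\[
(1+\theta)^{V'(n)}\prod_{i\in\mathcal N(n)}(1-\theta c_i)
\]
is a nonnegative supermartingale. Indeed, a non-null multiplies it by at most one, and
the factor for a null has conditional mean at most
$1+\theta\alpha_i-\theta c_i(\alpha_i/c_i)=1$. With probability at least
$1-e^{-\ell_j}$ it stays below $e^{\ell_j}$. On this event we take logarithms, and use
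$-\log(1-x)=xh(x)$, $\theta/\log(1+\theta)\le1+\eta$ and Lemma~\ref{lem:budget}(b). For
all $n$ we get
\[
V'(n)\le(1+\eta)\Big\{\frac{\vp s_j}{\kappa\eta\mu}
+(1+4\eta)\vp\sum_{i=1}^js_i\,h(\mu\bc_i/\bc_j)\Big\}.
\]
Expand $h(x)=\sum_{k\ge1}x^{k-1}/k$. By \eqref{eq:facts} and $1/(1-e^{-y})\le1+1/y$,
\[
\sum_{i=1}^js_i\,h(\mu\bc_i/\bc_j)
\le s_j\sum_{k\ge1}\frac{\mu^{k-1}}k\sum_{l\ge0}e^{-\eta(1-\eta)kl}
\le\frac{s_j}{\eta\mu}\Big\{\frac{\Li(\mu)}{1-\eta}-\eta\log(1-\mu)\Big\}.
\]
Since $(1+\eta)(1+4\eta)/(1-\eta)\le e^{7\eta}$, it follows that
$V'(n)\le\gamma e^{-\eta}s_j/\eta$. With probability at least $1-\delta$ this holds for
all $j$, and no cautious discovery is false. Then $\FDP(n)=0$ in block $0$, and
$\FDP(n)\le\gamma$ in every later block by \eqref{eq:D}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proofrate}

By the \emph{odds} we mean the conditional probability that the next post is a negative
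result, divided by the conditional probability that it is a discovery.

\begin{lemma}\label{lem:phase}
Suppose that the odds are at most $(1+\eta/2)\vp/c$ throughout regular phase $m$ of
block $j$, where $c$ is the price. Given the past at the start of the phase,
\eqref{eq:phase} occurs in it with probability at most $\exp(-\lambda2^m\ell_j)$, where
$\lambda=\kappa\eta^3/10$.
\end{lemma}

\begin{proof}
Let $\theta=\eta/10$ and $y=\theta(1+\eta)\vp/c$. Since $c\ge1$, we have $y\le2\theta$.
Also $(1+\eta/2)(1+\theta)(1+2\theta)\le1+\eta$. So the odds $\omega$ satisfy
\[
\omega(e^\theta-1)\le\omega\theta(1+\theta)\le y/(1+y)\le1-e^{-y}.
\]
Hence $\exp(\theta k-yx)$ is a supermartingale along the posts of the phase. When
\eqref{eq:phase} holds, its logarithm exceeds
$\theta2^{-m}\eta\vp s_j/c=\lambda2^m\ell_j$. Apply Ville's inequality.
\end{proof}

\noindent\emph{Every block ends.} Every level is positive, so there is always a next
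post. A block has finitely many regular phases, and each has finitely many negative
results. In cautious mode a test gives a negative result with probability at most
$2^{-k}$, because $G(x)\ge x$. By \eqref{eq:G} it gives a discovery with probability at
least a constant times $2^{-k}ck$. So the next post is a discovery with probability at
least a constant times $1/k$. As $\sum1/k=\infty$, there is almost surely no infinite
run of negative results.

\medskip\noindent\emph{The working level converges.} We have
$\logit A_j\le\log j+O(1)$, so $j/(1-A_j)\le Cj^2$ for a constant $C$. Since $\bc_j$
grows exponentially, all blocks beyond a deterministic index start in regular mode. In
regular mode $A_j/c\le1/j$, so for $j\ge2$ the odds satisfy
\begin{equation}\label{eq:odds}
\frac{\psi(A_j)}c\le\frac{1-G(1-A_j/c)}{G(A_j)}
\le\frac{g(1-1/j)}{\pi_0}\cdot\frac{\psi(A_j)}c .
\end{equation}
Imagine that phase $0$ were continued to the end of block $j$. Given the past, the
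number of negative results would be negative binomial, with mean
$(1+o(1))\kappa\eta\ell_j\,\psi(A_j)/\vp$ and variance $O(\ell_j)$, uniformly in $A_j$.
Put $x_j=\logit A_j-\logit\psi^{-1}(\vp)$ and fix $\xi>0$. Since $\ell_j\to\infty$,
Chebyshev's inequality and Lemma~\ref{lem:phase} show that, for all large $j$,
\[
\E(\zeta_j\mid\text{past})\le-\tfrac12\ \text{ on }\{x_j>\xi\},\qquad
\E(\zeta_j\mid\text{past})\ge\tfrac12\ \text{ on }\{x_j<-\xi\}.
\]
We conclude as usual in stochastic approximation \cite{RM}. The martingale
$W_j=\sum_{i<j}\{\zeta_i-\E(\zeta_i\mid\text{past})\}/i$ converges. If $k$ is large and
$x_i>\xi$ for $k\le i<j$, then
\[
x_j\le x_k+W_j-W_k-\frac12\sum_{i=k}^{j-1}\frac1i .
\]
So each excursion above $\xi$ ends. An excursion that starts at $k$ stays below
$\xi+1/(k-1)+\sup_{j\ge k}|W_j-W_k|$. Thus $\limsup x_j\le\xi$, and likewise
$\liminf x_j\ge-\xi$. Hence $\psi(A_j)\to\vp$ almost surely.

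\medskip\noindent\emph{Counting.} Let $E_j$ be the event that
$g(1-1/j)\psi(A_j)/\pi_0\le(1+\eta/2)\vp$. It is determined at the start of block $j$,
and almost surely it holds for all large $j$. Let $m_j$ be the number of times that
\eqref{eq:phase} occurs in block $j$. By \eqref{eq:odds} and Lemma~\ref{lem:phase}, on
$E_j$,
\begin{equation}\label{eq:tail}
\prob(m_j\ge m\mid\text{past})\le\exp(-\lambda2^{m-1}\ell_j),\qquad m\ge1 .
\end{equation}
Cautious mode in block $j$ requires $4^{m_j}>\bc_j/(Cj^2)$. By \eqref{eq:tail} and
Borel--Cantelli, this happens for only finitely many $j$. Hence
$\alpha_i\to\psi^{-1}(\vp)$, and the martingale strong law gives the limit of $D(n)/n$.
It follows that test $n$ lies in block $\eta^{-1}\log n+O(1)$.

By \eqref{eq:tail}, the variables $Y_j=\ell_j4^{m_j}\ind(m_j\ge1)\ind(E_j)$ have
uniformly bounded conditional second moments. So $\sum_{i\le j}Y_i=O(j)$ almost surely.
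By Lemma~\ref{lem:budget}(b), the number of negative results up to the end of block $j$
is at most
\begin{equation}\label{eq:count}
O(1)+(1+4\eta)\kappa\eta\sum_{i\le j}\Big(\ell_i+\frac43Y_i\Big).
\end{equation}
This is at most $(e^{5\eta}+o(1))\kappa\eta j\log j$, which proves the theorem. \qed

\subsection{Hiding a burst of false discoveries}

Both lower bounds in Theorem~\ref{thm:main} follow from the next proposition. For $R>1$
define
\[
w(a)=\psi(a)\wedge\frac1R,\qquad
B(n)=\sum_{i\le n}w(\alpha_i)\,\ind(p_i\le\alpha_i).
\]
The quantity $B(n)$ is a function of the record. It will serve as a clock.

\begin{propo}\label{pro:hide}
Suppose that a record rule achieves $(\rho,\kappa)$ with $\rho>0$, and that
$\liminf B(n)/D(n)\ge\beta>0$ almost surely in the mixture model. Let $0<x_0<1$, and let
$r:[x_0,1]\to[1,R]$ be continuous and nondecreasing. Put
\[
\Lambda=\int_{x_0}^1\big\{r(x)-1-\log r(x)\big\}\frac{\de x}x .
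\]
If $\beta\int_{x_0}^1r(x)\,\de x>\alpha$ and $\kappa\Lambda<1$, then the rule is not
valid for adaptive streams.
\end{propo}

\begin{proof}
Let $P$ be the law of the infinite sequence of posts in the mixture model. Write
$B_t,D_t,M_t$ for the values of $B,D,M$ after $t$ posts. Since $B(n)$ is of order $n$,
we have $P$-almost surely
\begin{equation}\label{eq:rec}
B_t\to\infty,\qquad\liminf\frac{B_t}{D_t}\ge\beta,\qquad
\limsup\frac{M_t}{\log B_t\,\log\log B_t}\le\kappa .
\end{equation}
Let $X_t$ indicate that post $t$ is a negative result. Let $y_t$ be its conditional mean
under $P$ given the earlier posts.

Choose $\xi>0$ and $\sigma\in(0,1/2)$ with $\kappa(\Lambda+\xi R)<1-2\sigma$. Put
$N_k=e^{\xi k}$ and $H=6/\sigma$. \emph{Segment} $k$ consists of the posts $t$ with
$x_0N_k\le B_{t-1}<N_k$. Fix an integer $m$ with $x_0e^{\xi m}\ge1$. Segments whose
indices differ by at least $m$ are disjoint. Let $r_{k,t}=r(B_{t-1}/N_k)$ in segment
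$k$, and $r_{k,t}=1$ outside it. Define the $P$-martingale
\[
L_{k,t}=\prod_{t'\le t}\frac{r_{k,t'}^{X_{t'}}}{1+(r_{k,t'}-1)y_{t'}},
\]
and let $L_k$ be its final value. It is the likelihood ratio for multiplying the odds at
each post $t$ by $r_{k,t}$. Call segment $k$ \emph{quiet} if $\sup_tL_{k,t}\le H$.

\medskip\noindent\emph{Step 1: $\sum_kL_k\,\ind(k\text{ is quiet})=\infty$, $P$-almost
surely.} Let $t_K$ be the first $t$ with $B_t\ge N_K$. By \eqref{eq:rec},
$M_{t_K}\le(\kappa+o(1))\xi K\log K$. Since $\log(1+x)\le x$,
\begin{equation}\label{eq:split}
-\sum_{k\le K}\log L_k\le\sum_{t\le t_K}X_t\sum_{k\le K}(r_{k,t}-1-\log r_{k,t})
+\sum_{k\le K}\sum_t(r_{k,t}-1)(y_t-X_t).
\end{equation}
The function $r-1-\log r$ is nondecreasing in $x$ and at most $R$. For fixed $t$ the
points $\log(B_{t-1}/N_k)$ are $\xi$ apart. So the first term of \eqref{eq:split} is at
most $M_{t_K}(\Lambda/\xi+R)$.

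Split the second term according to $k$ modulo $m$. Each of the $m$ parts is the value,
at a time at most $t_K$, of a martingale that does not depend on $K$. Its predictable
variation at time $t$ is at most $R^2\sum_{t'\le t}y_{t'}$. By the martingale strong
law, $\sum_{t'\le t}y_{t'}\le2M_t+O(1)$, and the second term is $O(1)+o(M_{t_K})$.
Therefore, for all large $K$,
\[
-\frac1K\sum_{k\le K}\log L_k\le(1-2\sigma)\log K .
\]
By Markov's inequality and Borel--Cantelli, $L_k\le k^2$ for all large $k$. So for large
$K$ the numbers $2\log K-\log L_k$, $k\le K$, are nonnegative, and their average is at
most $(3-2\sigma)\log K$. At least a fraction $\sigma/3$ of them are then at most
$(3-\sigma)\log K$. In other words, $L_k\ge K^{\sigma-1}$ for at least $\sigma K/3$
indices $k\le K$.

Given the record at its start, a segment fails to be quiet with probability at most
$1/H$, by Ville's inequality. Apply the martingale strong law in each residue class
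modulo $m$. It shows that at most $(\sigma/6+o(1))K$ of the first $K$ segments are not
quiet. Thus
\[
\sum_{k\le K}L_k\,\ind(k\text{ is quiet})\ge(\sigma/6-o(1))K^\sigma\to\infty .
\]

\noindent\emph{Step 2: an adaptive stream whose record has law $P$.} Let $L^*_{k,t}$ be
$L_{k,t}$ stopped when it first exceeds $H$, with final value $L_k^*\le HR$. Put
$\chi=1/(2HR)$. Given the record at the start of segment $k$, define two laws $P^1$ and
$P^0$ for the posts in that segment by
\[
\frac{\de P^1}{\de P}=L_k^*,\qquad\frac{\de P^0}{\de P}=\frac{1-\chi L_k^*}{1-\chi}.
\]
They are probability laws, because $L^*_{k,t}$ is a bounded martingale. As in rejection
sampling, $\chi P^1+(1-\chi)P^0=P$.

Draw independent fair bits. Call $k>m$ \emph{scheduled} if bit $k$ is one and the $m$
preceding bits are zero. Scheduled segments are disjoint. For each of them toss an
independent coin with probability $\chi$ of heads. Generate the segment from $P^1$ on
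heads and from $P^0$ on tails. Elsewhere use the mixture model. We now check that an
adaptive stream can do this. Let $a$ be the current level.

\emph{Heads.} Once $L_{k,\cdot}$ has exceeded $H$, use the mixture model. Before that,
call the next post $t$ \emph{tilted}. To produce it, supply i.i.d.\ $p$-values with
density proportional to
\begin{equation}\label{eq:tilt}
f(p)=\frac{G(a)}a\,\ind(p\le a)+r_{k,t}\,g(p)\,\ind(p>a)
\end{equation}
until one is posted. (Read $G(a)/a$ as $0$ if $a=0$.) This multiplies the odds by
$r_{k,t}$ and leaves the law of a posted $p$-value unchanged, as $P^1$ requires. We have
$f\ge f_0\equiv(r_{k,t}\pi_0)\wedge(G(a)/a)$. So each hypothesis can first be declared
null with probability $f_0/\int f$, and then be given a uniform $p$-value. Otherwise it
is non-null, with density proportional to $f-f_0$. Given that a tilted post is a
discovery, it is false with probability
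\begin{equation}\label{eq:false}
\frac{f_0\,a}{G(a)}=\big(r_{k,t}\psi(a)\big)\wedge1\ \in\
\big[\,r_{k,t}\,w(a),\ R\,w(a)\,\big].
\end{equation}

\emph{Tails.} The conditional density of the next post with respect to $P$ is
$(1-\chi L^*_{k,t})/(1-\chi L^*_{k,t-1})$. It depends on that post only through its
type. So draw the type first. For a discovery, supply a non-null with $p=0$. For a
negative result, supply non-nulls drawn from $G$ conditioned on $(a,1]$ until one is
posted.

Given the schedule, the law of each segment depends only on its own coin and on the
earlier record. So the joint law of record and coins factorizes, with a factor
$\chi L_k^*$ for heads and $1-\chi L_k^*$ for tails multiplying $P$. This has two
consequences. First, the record has law $P$ and is independent of the schedule. Second,
given the record and the schedule, the coins are independent, and coin $k$ shows heads
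with probability $\chi L_k^*$.

\medskip\noindent\emph{Step 3: the FDP exceeds $\alpha$.} The series in Step 1 has
bounded terms, and it diverges along some residue class modulo $m+1$. Within such a
class the scheduling events are independent and have probability $2^{-m-1}$. So the
series still diverges almost surely when it is restricted to scheduled $k$. On quiet
segments $L_k^*=L_k$. By the second Borel--Cantelli lemma, almost surely infinitely many
segments are scheduled, are quiet, and have heads. Call these \emph{successful}.

Let $V_k$ be the number of false tilted discoveries in segment $k$, and let $Z_k$ be the
sum of \eqref{eq:false} over its tilted discoveries. Set both to zero unless $k$ is
scheduled with heads. Then $V_k-Z_k$ is a sum of martingale differences, with variance
at most $\E Z_k\le R(N_k+1)$. Since $\sum1/N_k<\infty$, we get $V_k-Z_k=o(N_k)$ almost
surely. In a successful segment every post is tilted. The increments of $B_t$ are at
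most one, so \eqref{eq:false} gives
\[
Z_k\ge\sum_{t\text{ in segment }k}r(B_{t-1}/N_k)(B_t-B_{t-1})
=N_k\Big(\int_{x_0}^1r(x)\,\de x+o(1)\Big).
\]
By \eqref{eq:rec}, $D_{t_k}\le(1+o(1))N_k/\beta$. Hence
$\limsup_n\FDP(n)\ge\beta\int r$ almost surely.

Finally, take $\alpha<\alpha'<\beta\int r$. As soon as $\FDP(n)\ge\alpha'$, switch
forever to non-nulls with $p=1$, which are never rejected. The resulting stream is
adaptive, and it has $\liminf_n\E\,\FDP(n)\ge\alpha'>\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\emph{Upper bound.} Apply Corollary~\ref{cor:valid} and Theorem~\ref{thm:rate}
with $\vp=\vp_\rho$. Let $\eta\downarrow0$, and then let
$\kappa\downarrow1/I(\alpha/\vp_\rho)$.

\medskip
For the lower bounds, consider a rule that is valid for adaptive streams and achieves
$(\rho,\kappa)$.

\medskip\noindent\emph{Positivity.} Choose $b>0$ with $G(b)<(1-\alpha)\rho$, and let
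$R=1/\psi(b)$. A discovery at a level of at least $b$ adds $1/R$ to $B$. There are at
most $(G(b)+o(1))n$ other discoveries. So we may take $\beta=(1-G(b)/\rho)/R$. With
$r\equiv R$ and $x_0$ small we have $\beta\int r>\alpha$. Proposition~\ref{pro:hide}
gives $\kappa\ge1/\{(R-1-\log R)\log(1/x_0)\}$. This bound is positive and does not
depend on the rule.

\medskip\noindent\emph{The exact constant.} Let $b=G^{-1}(\rho)$. By \eqref{eq:range},
we can take $\mu>\mu_\rho$ so close to $\mu_\rho$ that $R=1/(1-\mu)$ satisfies
$R\pi_0\le g(b)$. Consider the affine function
\[
T(y)=\pi_0\Big(b+\frac{y-\rho}{g(b)}\Big).
\]
Concavity of $G$ gives $T(G(a))\le\pi_0a$ for all $a$. In particular $T(0)\le0$, and so
$T(y)\le y/R$ for $y\ge0$. Hence
\[
w(a)G(a)=(\pi_0a)\wedge(G(a)/R)\ge T(G(a)).
\]
By the martingale strong law, $B(n)\ge nT(D(n)/n)-o(n)$. The ratio $T(y)/y$ is
nondecreasing and equals $\vp_\rho$ at $y=\rho$. So we may take $\beta=\vp_\rho$.

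Now let $r(x)=1/(1-\mu x)$. Then $\int_0^1r=h(\mu)>\alpha/\vp_\rho$, so
$\beta\int_{x_0}^1r>\alpha$ for small $x_0$. Moreover
\[
\Lambda\le\int_0^1\Big\{\frac{\mu}{1-\mu x}+\frac{\log(1-\mu x)}x\Big\}\de x
=\mu h(\mu)-\Li(\mu).
\]
As $\mu\downarrow\mu_\rho$, the right side tends to $I(\alpha/\vp_\rho)$.
Proposition~\ref{pro:hide} gives $\kappa\ge1/I(\alpha/\vp_\rho)$, which proves
\eqref{eq:exact}. \qed

\begin{remark}\rm
The last bound persists when discoveries are posted with their $p$-values, for rules
whose levels never exceed some $\bar a$ with $(1-\mu_\rho)g(\bar a)>\pi_0$. Choose
$R\le g(\bar a)/\pi_0$, and replace $G(a)/a$ by $g(p)$ in \eqref{eq:tilt}. Then
$f\ge r_{k,t}\pi_0$, and \eqref{eq:false} is unchanged. On tails, draw the $p$-value of
a discovery from $G$ conditioned on $[0,a]$. The rest of the proof is the same.
\end{remark}

\appendix
\section{Proof of Theorem~\ref{thm:indep}}

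\subsection{Part (a)}

Let $a=G^{-1}(\rho)$, $\vp=\psi(a)<\alpha$ and $y=a/(1-a)$. Choose $\eta,\delta$ with
$e^{9\eta}\vp+2\delta\le\alpha$, and then a large $\kappa\ge\eta^{-3}$. We modify
\LOPE{} in two ways. First, $A_j=a$ for all $j$. Second,
$\bc_j=\vp s_j/(\kappa\eta\ell_{v(j)})$, where $v(j)\in[1,j]$ is the number of blocks
among $0,\dots,j-1$ that used cautious mode. Lemmas~\ref{lem:budget}
and~\ref{lem:phase} hold with $\ell_{v(j)}$ in place of $\ell_j$, by the same proofs.

\medskip\noindent\emph{Performance.} The counting argument of
Section~\ref{sec:proofrate} applies with the same substitution. Almost surely only
finitely many blocks use cautious mode. So $D(n)/n\to\rho$, and $\ell_{v(j)}$ is
eventually constant. Then \eqref{eq:count} is $O(j)$, and $M(n)=O(\log n)$.

\medskip\noindent\emph{Validity.} Fix an independent stream. In the regular part of
block $j$, let $V_j$ be the number of rejected nulls and $U_j$ the number of accepted
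nulls. Call the block \emph{heavy} if $yU_j>e^{7\eta}\vp s_j$.

From the start of block $j$ on, the indicators $\ind(p_i\le a)$ of successive nulls are
i.i.d.\ Bernoulli$(a)$. Extend this sequence independently if it is finite. The number
of ones before zero number $\lfloor e^{7\eta}\vp s_j/y\rfloor+1$ has mean at most
$e^{7\eta}\vp s_j+y$ and variance $O(s_j)$. By Chebyshev's inequality,
\begin{equation}\label{eq:light}
\prob\big(V_j>e^{8\eta}\vp s_j\text{ and block $j$ is not heavy}\big)
\le C(a,\vp,\eta)/s_j .
\end{equation}
Since $s_0\ge\kappa$, these probabilities sum to at most $\delta$ when $\kappa$ is
large.

Let \emph{run} $v$ consist of the blocks $j$ with $v(j)=v$. All of its blocks, except
the last if there is one, are entirely regular. We claim that the run contains a heavy
block with probability at most $e^{-\ell_v}$.

Condition on the past at the start of the run, and on all later indicators
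$\ind(p_i\le a)$. These determine the \emph{ideal blocks}, meaning the blocks that would
result if all later tests used level $a$. Let $j_*$ be the first ideal block that
contains more than $e^{7\eta}\vp s_{j_*}/y$ accepted nulls. Within the run, the regular
part of a block is an initial piece of the corresponding ideal block. It is the whole
ideal block unless the block is the last of the run. So if the run has a heavy block,
then $j_*$ exists, belongs to the run, and is heavy.

Under the conditioning, $j_*$ is fixed and the $p$-values are still independent. Accepted
nulls are uniform on $(a,1]$. At price $c$, such a null is posted with probability
$y/c$. Let $\theta=\kappa\eta^2\ell_v/(\vp s_{j_*})$, so that $\theta c\le\eta$ in the
regular part of block $j_*$. Take the running product of
\[
e^{\theta y}(1-\theta c_i)^{\ind(i\text{ is posted})}
\]
over the accepted nulls $i$ in that part, and let the product be empty if $j_*$ is not
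in the run. Each factor has conditional mean $e^{\theta y}(1-\theta y)\le1$, so the
product is a supermartingale. We have $-\log(1-\theta c_i)\le e^{2\eta}\theta c_i$. By
Lemma~\ref{lem:budget}(b), if the block is heavy then the logarithm of the product
reaches
\[
\theta\vp s_{j_*}(e^{7\eta}-e^{6\eta})\ge\kappa\eta^3\ell_v\ge\ell_v .
\]
Ville's inequality proves the claim.

Combine the claim with \eqref{eq:facts}, \eqref{eq:light} and Lemma~\ref{lem:budget}(a).
With probability at least $1-2\delta$, no cautious discovery is false and
$V_j\le e^{8\eta}\vp s_j$ for all $j$. Then $V(n)\le e^{8\eta}\vp s_j/(1-e^{-\eta})$ in
block $j$, and \eqref{eq:D} gives $\sup_n\FDP(n)\le e^{9\eta}\vp$. \qed

\subsection{Part (b)}

Choose $\xi\in(0,1/5)$ with $(1-2\xi)(1-5\xi)>\alpha$. Choose $b>0$ with
$G(b)\le\xi\rho/4$, and an integer $T\ge2/(\xi\rho)$. Put $\eps'=\xi b$ and
$C=1/(\pi_0\eps')$. Take $\kappa_0>0$ with $3C\kappa_0\log T\le\xi$. Suppose that a rule
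has $\liminf D(n)/n\ge\rho$ and $\limsup M(n)/\log n\le\kappa_0$ almost surely. We show
that it is not valid.

Among the intervals $(T^k,T^{k+1}]$, those containing a negative result have upper
density at most $\kappa_0\log T$. By Fatou's lemma there are infinitely many $N=T^k$
such that $(N,TN]$ contains a negative result with probability at most
$2\kappa_0\log T$. Let $N\to\infty$ along these values, and put
$L=\lceil\rho TN/2\rceil\ge N/\xi$. With probability tending to one, $(N,TN]$ contains
at least $L$ discoveries, and at most $\xi L$ of its $p$-values lie in $[0,b]$.

Given the record at time $N$, let $(a_t,u_t)$ be the prescription of the rule after
$t-1$ further discoveries and no other posts. Put $Q_t=\int_{(a_t,1]}u_t\,\de G$. Let
$E$ be the event that at most $\xi L$ of $a_1,\dots,a_L$ lie in $[0,b]$. The conditional
probability that the next $L$ posts are all discoveries is
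\[
\Pi=\prod_{t\le L}\frac{G(a_t)}{G(a_t)+Q_t},\qquad\text{with }0/0=0 .
\]
By the previous paragraph, $\E\{\ind(E)\Pi\}\ge1-3\kappa_0\log T$ for large $N$.

Now change the stream after time $N$. Let each hypothesis independently be non-null with
$p=0$ with probability $\eps'$, and null otherwise. When $\Pi>0$, the odds at step $t$
become at most $Q_t/(\pi_0\eps')\le CQ_t/G(a_t)$. Since $1+Cx\le(1+x)^C$, the next $L$
posts are all discoveries with conditional probability at least $\Pi^C$. By Jensen's
inequality, this event and $E$ occur together with probability at least
$(1-3\kappa_0\log T)^C\ge1-\xi$.

Condition on the record at time $N$ and on both events. The waiting times for the $L$
posts are independent and geometric, with success probabilities at least
$\eps'\vee a_t$. Their sum has mean at most $\xi L/\eps'+L/b=2\xi L/\eps'$ and variance
$O(L)$. So with conditional probability tending to one, $D(n')\ge L$ at the fixed time
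$n'=N+\lceil3\xi L/\eps'\rceil$. Also, with probability tending to one, there are at
most $N+4\xi L\le5\xi L$ non-nulls up to time $n'$. Hence
$\E\,\FDP(n')\ge(1-2\xi)(1-5\xi)>\alpha$ for large $N$.

Given the set of nulls, the modified stream is an independent stream. So
$\E\,\FDP(n')>\alpha$ for at least one independent stream. \qed

\end{document}
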